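# A Short Proof of the Central Limit Theorem for the Robust Realized Integrated Beta Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stable central limit theorem for the realized integrated beta estimator of Kim, Oh, Song, and Wang (2022), which allows time-varying betas, price jumps, and dependent microstructure noise. We center each pre-averaged product at its conditional mean, so that the leading spot errors are martingale differences. Their moments follow by counting overlapping windows, and one Taylor expansion reduces the estimator to a martingale. The big-block–small-block construction is not needed. The proof covers the whole original range of tuning parameters under weaker assumptions. It also shows that the printed statement needs two corrections, one in a normalization and one in the variance, and it identifies the bias of the estimator as printed.

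## 1 Introduction

The beta of an asset records how strongly its price responds to the market, and high-frequency data allow it to be measured within a single day. Barndorff-Nielsen and Shephard (2004) studied the ratio of realized covariance to realized variance. To follow intraday changes, Mykland and Zhang (2009) aggregated estimates from local blocks, and Jacod and Rosenbaum (2013) developed a bias correction for general volatility functionals. For noisy prices, Chen (2018) combined this correction with the pre-averaging method of Jacod et al. (2009), while Jacod et al. (2019) adapted pre-averaging to dependent noise.

Kim et al. (2022) joined these developments in their realized integrated beta ($RIB$) estimator. Their main result, Theorem 1, is its stable central limit theorem at the rate $m^{-1/4}$. The proof has eleven lemmas and imports further estimates from Chen (2018) and Jacod et al. (2019). Each estimation block is cut into big and small sub-blocks. The ratio of their lengths grows with $m$ in the analysis of the bias, and is first fixed and then sent to infinity in the analysis of the limit law. A revision by Oh et al. (2026) states the theorem for a narrower range of block lengths and admits jumps of infinite activity. Our comparisons of proofs refer to the 2022 appendix.

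In this paper, we replace that argument by five short lemmas. First, conditional centering makes distant windows exactly orthogonal. One covariance formula then gives both the second and third moments of a block, without sub-blocks or an iterated limit. Second, one orthogonality estimate handles both the leverage effect and the stability of the convergence. Third, we discard the finitely many blocks containing a price jump, so no moments of truncation errors are required. Besides textbook stochastic calculus, we cite only a moment inequality for linear sums of mixing variables (Shao, 1995).

Several ingredients are borrowed. The lagged filtration and its conditioning inequality come from Jacod et al. (2019), and Kim et al. (2022) use them together with Shao's inequality. The blockwise expansion follows Jacod and Rosenbaum (2013). Koike (2014) treated pre-averaged covariances by martingale approximation when the noise is conditionally independent. The cumulant bound is classical (see Andrews, 1991), as are the Gaussian symmetry argument (see Jacod and Protter, 2012) and the final martingale limit argument (Brown, 1971; Jacod, 1997).

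Section 2 describes the model, Section 3 presents the estimator and the theorem, and Section 4 concludes. The proof occupies the Appendix.

## 2 Diffusion regression model

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions and let $\mathbf W=(B,W)^\top$ be a standard $(\mathcal F_t)$-Brownian motion. The log prices of the market and the asset form the vector $X=X^c+X^d$, where

$$
dX^c_t=\mu_t\,dt+S_t\,d\mathbf W_t,\qquad S_t=\begin{pmatrix}\sigma_t&0\\ \beta_t\sigma_t&q_t\end{pmatrix},\qquad \Sigma_t=S_tS_t^\top .
$$

The target is $I\beta=\int_0^1\beta_t\,dt$. With $\Delta=1/m$ and $t_j=j\Delta$, we observe

$$
Y_j=X_{t_j}+\Theta_{t_j}\chi_j,\qquad \Theta_t=\operatorname{diag}(\vartheta_{1,t},\vartheta_{2,t}),\qquad j=0,\dots,m .
$$

Put $\mathcal G_j=\sigma(\chi_d:d\le j)$ and $\mathcal G^j=\sigma(\chi_d:d\ge j)$. Let $\rho_d$ be the maximal correlation between $L_2(\mathcal G_0)$ and $L_2(\mathcal G^d)$.

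**Assumption 1.**

(a) The drift $\mu$ is progressively measurable and locally bounded. The process $X^d$ is piecewise constant, with finitely many jumps on $[0,1]$.

(b) The processes $\sigma$ and $q$ are adapted and càdlàg, and $\sigma_t\ge\delta>0$. The processes $\sigma^2,q^2,\beta,\vartheta_1,\vartheta_2$ are Itô semimartingales.

(c) The sequence $(\chi_j)_{j\in\mathbb Z}$ is stationary, centered, independent of $\mathcal F_\infty$, and has moments of all orders. Moreover, $\rho_d\le Cd^{-v}$ for some $v>3$.

We write $r(d)=\mathbb E[\chi_0\chi_d^\top]$, $R=\sum_{d\in\mathbb Z}r(d)$, and $\Gamma_t=\Theta_tR\Theta_t$.

*Remark 1.* Assumption 1 is implied by the model and Assumptions 1 and 2(a)–(b) of Kim et al. (2022), where $v\ge4$. Their Assumptions 2(c)–(d) and their restrictions on the correlations of the volatility and beta drivers are not needed.

## 3 Statistical inferences

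### 3.1 Non-parametric estimation: Realized integrated beta

Let $k,b,l,k'$ be integers equal, up to rounding, to $C_km^{1/2}$, $C_bm^\kappa$, $C_lm^\varsigma$, $C_{k'}m^\tau$, with $k'\le l$. These exponents and the truncation exponents satisfy

$$
\tfrac58<\kappa<\tfrac34,\quad \tfrac18\le\varsigma\le\tfrac15,\quad \tfrac1{4v-4}<\tau\le\tfrac18,\quad \tfrac14<\varpi_1<\tfrac12,\quad \tau<\varpi_2<\kappa-\varsigma. \tag{3.1}
$$

Let $g\not\equiv0$ be continuous on $\mathbb R$, zero outside $(0,1)$, and piecewise $C^1$ with a piecewise Lipschitz derivative. Put $g_d=g(d/k)$ and

$$
\phi_0(s)=\int g(u)g(u-s)\,du,\qquad \phi_1(s)=\int g'(u)g'(u-s)\,du,
$$

$$
\psi_x=\phi_x(0),\qquad \Phi_{xy}=\int_0^1\phi_x\phi_y\,ds,\qquad \phi^m_d=k\sum_{d'}(g_{d'+1}-g_{d'})(g_{d'-d+1}-g_{d'-d}).
$$

The pre-averaged returns and the noise statistics are

$$
\tilde Y_j=\sum_{d=1}^{k-1}g_d(Y_{j+d}-Y_{j+d-1}),\qquad \bar Y_j=\frac1l\sum_{d=0}^{l-1}Y_{j+d},
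$$

$$
\mathcal E^d_j=(Y_j-\bar Y_{j+2l})(Y_{j+d}-\bar Y_{j+4l})^\top\quad(0\le d\le l),\qquad \mathcal E_j^{-d}=(\mathcal E_j^d)^\top\quad(1\le d\le l),
$$

$$
\hat{\mathcal E}_j=\sum_{|d|\le k'}\phi^m_d\mathcal E^d_j,\qquad \dot{\mathcal E}_j=\sum_{|d|\le k'}\mathcal E^d_j .
$$

Let $n=b-2k$, $n'=b-6l+1$, $N=\lfloor m/b\rfloor$, and $u_x=a_x(k\Delta)^{\varpi_1}$. For $0\le i<N$ and $x,y\in\{1,2\}$, define

$$
\begin{aligned}
\hat\Sigma_{xy,i}&=\frac1{k\Delta\psi_0}\Bigg\{\frac1n\sum_{j=ib}^{ib+n-1}\tilde Y_{x,j}\tilde Y_{y,j}\mathbf 1_{\{|\tilde Y_{x,j}|\le u_x,\,|\tilde Y_{y,j}|\le u_y\}}-\frac{\lambda_m}{kn'}\sum_{j=ib}^{ib+n'-1}\hat{\mathcal E}_{xy,j}\mathbf 1_{\{|\hat{\mathcal E}_{xy,j}|\le a_{xy}m^{\varpi_2}\}}\Bigg\},\\
\hat\Gamma_{xy,i}&=\frac1{n'-1}\sum_{j=ib}^{ib+n'-1}\dot{\mathcal E}_{xy,j}\mathbf 1_{\{|\dot{\mathcal E}_{xy,j}|\le\dot a_{xy}m^{\varpi_2}\}} .
\end{aligned}
$$

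Here $a_x,a_{xy},\dot a_{xy}$ are positive constants, and $\lambda_m$ is a deterministic factor discussed after Theorem 1. Let $\hat\Sigma^*_i$ be $\hat\Sigma_i$ with its $(1,1)$ entry replaced by $\max(\hat\Sigma_{11,i},\delta_m)$, where $0<\delta_m\to0$. The estimator is

$$
RIB=b\Delta\sum_{i=0}^{N-1}\big\{f(\hat\Sigma_i^*)-\varepsilon^2\mathcal B(\hat\Sigma^*_i,\hat\Gamma_i)\big\},\qquad \varepsilon^2=\frac{C_k\sqrt m}{b},
$$

where

$$
f(c)=\frac{c_{12}}{c_{11}},\qquad \mathcal B(c,\gamma)=\frac4{\psi_0^2}\Big(\frac{\Phi_{01}}{C_k^2c_{11}}+\frac{\Phi_{11}\gamma_{11}}{C_k^4c_{11}^2}\Big)\Big(\gamma_{11}\frac{c_{12}}{c_{11}}-\gamma_{12}\Big).
$$

*Remark 2.* The ranges in (3.1) contain those of Kim et al. (2022). They define $\mathcal E^d_j$ only for lags up to $l$, which is our condition $k'\le l$; it is automatic for large $m$ unless $\tau=\varsigma=1/8$. Negative lags are defined as in Oh et al. (2026). The threshold for $\dot{\mathcal E}$ is printed with $\Delta^{\varpi_2}$, which we read as $\Delta^{-\varpi_2}$, like the threshold for $\hat{\mathcal E}$.

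### 3.2 Asymptotic theory

Put $\nu=\psi_1/(C_k^2\psi_0)$ and $\Pi_t=\nu(\beta_t\Gamma_{11,t}-\Gamma_{12,t})/\sigma_t^2$.

**Theorem 1.** *Suppose that Assumption 1 and (3.1) hold and that $\lambda_m=1+O(k/b)$. Then*

$$
m^{1/4}\Big\{RIB-I\beta-(\lambda_m-1)\int_0^1\Pi_s\,ds\Big\}\longrightarrow\int_0^1\mathcal R_s\,d\tilde Z_s\qquad\mathcal F_\infty\text{-stably},
$$

*where $\tilde Z$ is a standard Brownian motion independent of $\mathcal F_\infty$ and, with the time index omitted,*

$$
\mathcal R^2=\frac2{\psi_0^2}\Big(\Phi_{00}\frac{C_kq^2}{\sigma^2}+\Phi_{01}\frac{A_1}{C_k}+\Phi_{11}\frac{A_2}{C_k^3}\Big),
$$

$$
A_1=\frac{\Gamma_{22}-2\beta\Gamma_{12}+\beta^2\Gamma_{11}}{\sigma^2}+\frac{q^2\Gamma_{11}}{\sigma^4},\qquad A_2=\frac{2\beta^2\Gamma_{11}^2-4\beta\Gamma_{11}\Gamma_{12}+\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2}{\sigma^4}.
$$

*In particular, $m^{1/4}(RIB-I\beta)$ has this limit when $\lambda_m=1$.*

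The last assertion is Theorem 1 of Kim et al. (2022) with two necessary corrections.

First, their printed estimator divides both sums in $\hat\Sigma_i$ by $n$, that is, $\lambda_m=n'/n$. The proof of their Lemma 4(b), however, treats the sums as equally long, which corresponds to $\lambda_m=1$. Theorem 1 covers both choices. Since $m^{1/4}(n'/n-1)\asymp m^{3/4-\kappa}\to\infty$, the printed choice requires the additional centering. For example, if $\beta=\sigma=q=\vartheta_1=\vartheta_2=1$ and the $\chi_j$ are independent standard normal vectors, then $\Pi=\nu>0$ and the uncentered statistic diverges.

Second, the two terms of $A_1$ containing $\Gamma_{11}$ each lack a factor $\sigma^{-2}$ in their statement. Our $A_1$ agrees with the $\Phi_{01}$ term of the variance estimator in their Proposition 2.

*Remark 3.* The spot error has order $\varepsilon$. Bounding the cubic Taylor term in absolute value, as in the original proof, therefore requires $\varepsilon^3=o(m^{-1/4})$, or $\kappa>2/3$. This is the range stated in Chen (2018) and Oh et al. (2026). We reach $\kappa>5/8$ by bounding the signed third moment.

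## 4 Conclusion

This paper derives the limit law of the $RIB$ estimator from three estimates for pre-averaging windows: a mean, a covariance, and an orthogonality relation. Conditional centering transfers them to blocks by counting. The same calculation determines the normalization needed for an asymptotically centered estimator. Price jumps of infinite activity lie outside the original theorem and are not treated here.

## Appendix

Throughout, $m$ is large and constants $C$ do not depend on $m$ or on the indices. The index $j\in\{0,\dots,m-1\}$ labels windows, and $i\in\{0,\dots,N-1\}$ labels blocks. Besides the usual norm $\|\cdot\|_{L_p}$, we use the averaged norms

$$
\|\xi_j\|_p=\Big(\frac1m\sum_j\mathbb E|\xi_j|^p\Big)^{1/p},\qquad \|\xi_i\|_p=\Big(\frac1N\sum_i\mathbb E|\xi_i|^p\Big)^{1/p}.
$$

By Jensen's inequality, averaging over at least half of the indices $j$ in each block increases this norm by at most a constant factor.

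Put $\eta=m^{-1/4}$, $h=b\Delta$, and $s_i=ih$. Then (3.1) gives

$$
k\Delta\asymp1/k\asymp\eta^2,\qquad h\varepsilon^2=C_k\eta^2,\qquad h=o(\eta),\qquad \varepsilon^4=o(\eta), \tag{A.1}
$$

$$
k'\sqrt{l\Delta}+\sqrt{k'/b}+k'/k+(k')^{1-v}=o(\eta). \tag{A.2}
$$

A superscript $c$ marks a statistic computed from $Y^c_j=X^c_{t_j}+\Theta_{t_j}\chi_j$ without truncation.

### A.1 Preliminaries

Let $Z=(\Sigma,\Theta,\Gamma)$, which is an Itô semimartingale. It suffices to treat models that agree with the given one on $[0,1]$ with probability arbitrarily close to one. We may thus take $\mu$ and $Z_0$ bounded. Stop $Z$ when it leaves a large ball, and delete its last jump if that jump exceeds the diameter of the ball. Then $Z$ is a bounded Itô semimartingale, so in its canonical decomposition $Z=Z_0+A^Z+M^Z$ both $A^Z$ and $\langle M^Z\rangle$ are continuous.

Let $G$ be the total variation of $A^Z$ plus the trace of $\langle M^Z\rangle$. After stopping once more, $G$ is bounded, and hence so is $M^Z$. Absorbing the sign of $q$ into $W$, we also take $q\ge0$. Then $|S_t-S_s|^2\le C|Z_t-Z_s|$.

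For $s\le t'\le t$, Doob's inequality gives

$$
\big|\mathbb E[Z_{t'}-Z_s\mid\mathcal F_s]\big|+\mathbb E\Big[\sup_{s\le u\le t}|Z_u-Z_s|^2\Bigm|\mathcal F_s\Big]\le C\,\mathbb E[G_t-G_s\mid\mathcal F_s]. \tag{A.3}
$$

Consequently, the bounded variables $\omega_j(d)=\sup_{t_j\le t\le t_{j+d}}|Z_t-Z_{t_j}|$ and $\omega^*_i=\omega_{ib}(b)$ satisfy

$$
\|\omega_j(d)\|_2\le C\sqrt{d\Delta},\qquad\|\omega^*_i\|_2\le C\sqrt h. \tag{A.4}
$$

Write $\bar Z_i=h^{-1}\int_{s_i}^{s_{i+1}}Z_t\,dt$, and likewise $\bar\beta_i$ and $\bar\Pi_i$. For $d\in\{n,n'\}$, we have $b-d\le2k$, so

$$
\Big\|\frac1d\sum_{j=ib}^{ib+d-1}Z_{t_j}-\bar Z_i\Big\|_2\le C\varepsilon^2\|\omega^*_i\|_2+C\|\omega_j(1)\|_2=o(\eta). \tag{A.5}
$$

Both $g$ and $g'$ have bounded variation. A shift by $s$ therefore changes them by $O(|s|)$ in $L_1(\mathbb R)$. They are also within $O(1/k)$ in $L_1(\mathbb R)$ of the step functions with values $g_d$ and $k(g_{d+1}-g_d)$, respectively. Thus $\phi_0$ and $\phi_1$ are Lipschitz and, uniformly in $d$,

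$$
\frac1k\sum_{d'}g_{d'}g_{d'-d}=\phi_0(d/k)+O(1/k),\qquad\phi^m_d=\phi_1(d/k)+O(1/k). \tag{A.6}
$$

Finally, put $\mathcal K_j=\mathcal F_{t_j}\vee\mathcal G_{j-k}$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal K_j]$. By independence, $\mathbb E_j$ agrees with $\mathbb E[\,\cdot\mid\mathcal F_{t_j}]$ on $\mathcal F_\infty$-measurable variables.

**Lemma 1.**

(a) *For constants $w_j$ and $p\ge2$, $\|\sum_{j=1}^dw_j\chi_j\|_{L_p}\le C_p\sqrt d\max_j|w_j|$.*

(b) *For any components, $\sum_{j_2,j_3,j_4\in\mathbb Z}|\operatorname{cum}(\chi_{x_1,0},\chi_{x_2,j_2},\chi_{x_3,j_3},\chi_{x_4,j_4})|<\infty$.*

(c) *If $\xi\in L_2(\mathcal F_\infty\vee\mathcal G^j)$, then $\|\mathbb E_j\xi-\mathbb E[\xi\mid\mathcal F_{t_j}]\|_{L_2}\le\rho_k\|\xi\|_{L_2}$, where $\rho_k=o(\eta)$.*

**Proof of Lemma 1.** Theorem 1.1 of Shao (1995) states that a centered $\rho$-mixing sequence $(\xi_j)$ in $L_p$, $p\ge2$, not necessarily stationary, satisfies

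$$
\mathbb E\Big|\sum_{j=1}^d\xi_j\Big|^p\le Kd^{p/2}e^{K\sum_{a\ge0}\rho_{2^a}}\max_j\|\xi_j\|_{L_2}^p+Kd\,e^{K\sum_{a\ge0}\rho_{2^a}^{2/p}}\max_j\|\xi_j\|_{L_p}^p,
$$

with $K$ depending only on $p$ and the mixing coefficients. Both series converge here, which gives (a).

For (b), order the four times and let $d\ge1$ be the largest gap between consecutive ones. Up to $O(\rho_d)$, every moment in the cumulant factorizes across this gap. The factorized expression is zero, so the cumulant is $O(\rho_d)$. There are $O(d^2)$ configurations with largest gap $d$, and $\sum d^2\rho_d<\infty$.

For (c), let $\xi'=\xi-\mathbb E[\xi\mid\mathcal F_\infty]$. The difference in question is $\mathbb E_j\xi'$. Applying the definition of $\rho_k$ conditionally on $\mathcal F_\infty$, and then the Cauchy–Schwarz inequality, we get $\|\mathbb E_j\xi'\|_{L_2}^2=\mathbb E[\xi'\,\mathbb E_j\xi']\le\rho_k\|\xi\|_{L_2}\|\mathbb E_j\xi'\|_{L_2}$. ∎

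### A.2 Properties of spot volatility: Continuous part

**Lemma 2.** *Let $\mathcal E_j$ be $\dot{\mathcal E}^c_j$ or $\hat{\mathcal E}^c_j/\psi_1$. Then $\|\mathcal E_j\|_{L_p}\le C_pk'$ for every $p$, and*

$$
\Big\|\frac1{n'}\sum_{j=ib}^{ib+n'-1}\mathcal E_j-\bar\Gamma_i\Big\|_2=o(\eta).
$$

**Proof of Lemma 2.** For bounded weights $w_d$, write

$$
P_j=\sum_{d=0}^{k'}w_d\mathcal E^{d,c}_j=\Big(\sum_{0\le d<5l}\alpha_dY^c_{j+d}\Big)\Big(\sum_{0\le d<5l}\alpha'_dY^c_{j+d}\Big)^\top .
$$

Both coefficient sequences sum to zero, $\sum|\alpha_d|=2$, $\sum|\alpha'_d|\le Ck'$, and $\max|\alpha'_d|\le C$. This gives the $L_p$ bound.

Replace each $Y^c_{j+d}$ by $X^c_{t_j}+\Theta_{t_j}\chi_{j+d}$, and put $o_j=\omega_j(5l)+\max_{d\le5l}|X^c_{t_{j+d}}-X^c_{t_j}|$. Given $\mathcal F_\infty$, each observation changes by at most $Co_j$ in $L_4$. The change in $P_j$ therefore has $\|\cdot\|_2$ norm at most $Ck'\|o_j+o_j^2\|_2\le Ck'\sqrt{l\Delta}$.

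The replacement yields $\Theta_{t_j}\pi_j\Theta_{t_j}$, where $\pi_j=\sum_{d,d'}\alpha_d\alpha'_{d'}\chi_{j+d}\chi_{j+d'}^\top$. Apart from the terms with $d=0$ and $d'\le k'$, all nonzero terms have $|d-d'|\ge l$. Hence

$$
\mathbb E\pi_j=\sum_{d=0}^{k'}w_dr(d)+O(k'l^{-v}).
$$

By Lemma 1(b) and the summability of $r$, the sum $\sum_{j_3,j_4}|\operatorname{Cov}(\chi_{x,j_1}\chi_{y,j_2},\chi_{x,j_3}\chi_{y,j_4})|$ is bounded uniformly in $j_1,j_2$. Thus

$$
\sum_{j'}|\operatorname{Cov}(\pi_{xy,j},\pi_{xy,j'})|\le C\Big(\sum|\alpha_d|\Big)^2\Big(\sum|\alpha'_d|\Big)\max|\alpha'_d|\le Ck'.
$$

Given $\mathcal F_\infty$, the block average of $\Theta_{t_j}\pi_j\Theta_{t_j}$ therefore has variance $O(k'/b)$. By (A.2), the block average of $P_j-\Theta_{t_j}\sum_dw_dr(d)\Theta_{t_j}$ is $o(\eta)$ in $\|\cdot\|_2$.

Negative lags follow by transposition. In both cases of the lemma, the weights are $1+O(k'/k)$ by (A.6), so $\sum_{|d|\le k'}w_dr(d)=R+o(\eta)$ by (A.2). Now apply (A.5). ∎

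We turn to the pre-averaged returns. Define

$$
U_j=(k\Delta\psi_0)^{-1/2}\,\tilde Y^c_j,\qquad \zeta_j=U_jU_j^\top-\mathbb E_j[U_jU_j^\top].
$$

Let $g^{(j)}$ equal $g_d$ on $(t_{j+d-1},t_{j+d}]$. Summation by parts gives

$$
\tilde Y^c_j=\int g^{(j)}_t\mu_t\,dt+\int g^{(j)}_tS_t\,d\mathbf W_t-\sum_{d=0}^{k-1}(g_{d+1}-g_d)\Theta_{t_{j+d}}\chi_{j+d}.
$$

The drift part of $U_j$ is $O(\eta)$. We bound the diffusion part by the Burkholder–Davis–Gundy inequality, and the noise part by Lemma 1(a) conditionally on $\mathcal F_\infty$. Thus, for every $p$,

$$
\|U_j\|_{L_p}+\|\zeta_j\|_{L_p}\le C_p,\qquad\mathbb E_j\zeta_j=0,\qquad\zeta_j\text{ is }\mathcal K_{j+2k}\text{-measurable}. \tag{A.7}
$$

Define the symmetric matrix $V_t(s)$ and the tensor $K_t(s)$ by

$$
V_t(s)=\frac{\phi_0(s)\Sigma_t+C_k^{-2}\phi_1(s)\Gamma_t}{\psi_0},\qquad K_{xy,x'y'}=V_{xx'}V_{yy'}+V_{xy'}V_{yx'} .
$$

They are even and Lipschitz in $s$ and vanish for $|s|\ge1$. Note that $V_t(0)=\Sigma_t+\nu\Gamma_t$.

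**Lemma 3.** *Let $M$ be a fixed bounded $(\mathcal F_t)$-martingale, and let $w$ be a deterministic function with $|w|\le1$, possibly depending on $m$. Then*

(a) $\|\mathbb E_j[U_jU_j^\top]-V_{t_j}(0)\|_2=o(\eta)$;

(b) $\|\mathbb E_j[\zeta_j\otimes\zeta_{j+d}]-K_{t_j}(d/k)\|_{3/2}\le C\sqrt\eta$ *for* $0\le d<2k$;

(c) $\|\mathbb E_j[\zeta_j\int_{t_j}^{t_{j+2k}}w\,dM]\|_1=o(\eta)$.

**Proof of Lemma 3.** For $0\le d<2k$, obtain $U_{j,d}$ from $U_{j+d}$ by deleting the drift and freezing $S$ and $\Theta$ at time $t_j$. By (A.6) and $\sum|d'||r(d')|<\infty$,

$$
\begin{aligned}
\mathbb E[U_{j,0}U_{j,d}^\top\mid\mathcal F_{t_j}]&=\frac{\Sigma_{t_j}}{k\psi_0}\sum_{d'}g_{d'}g_{d'-d}+\frac1{k^2\Delta\psi_0}\sum_{d'}\phi^m_{d-d'}\Theta_{t_j}r(d')\Theta_{t_j}\\
&=V_{t_j}(d/k)+O(1/k).
\end{aligned}\tag{A.8}
$$

The inequalities used for (A.7) bound all moments of $U_{j,d}$ and give

$$
\|U_{j+d}-U_{j,d}\|_4^4\le C\eta^4+C\|\omega_j(3k)\|_2^2\le C\eta^2 .
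$$

Put $\zeta_{j,d}=U_{j,d}U_{j,d}^\top-\mathbb E[U_{j,d}U_{j,d}^\top\mid\mathcal F_{t_j}]$. This conditional mean is unchanged if $\mathcal F_{t_j}$ is replaced by $\mathcal F_{t_{j+d}}$. Hölder's inequality and Lemma 1(c) therefore yield

$$
\|\zeta_{j+d}-\zeta_{j,d}\|_2\le C\sqrt\eta. \tag{A.9}
$$

We also use the continuity of translation in $L_2$. If $\mathbb E\int_0^2|H_t|^2dt<\infty$ and $H_t=0$ for $t<0$, then

$$
\frac1m\sum_j\mathbb E\int_{t_j}^{t_{j+2k}}|H_t-H_{t-2k\Delta}|^2dt\le2k\Delta\,\mathbb E\int_0^2|H_t-H_{t-2k\Delta}|^2dt=o(\eta^2). \tag{A.10}
$$

For (a), Lemma 1(c) lets us condition on $\mathcal F_{t_j}$. The noise part of $U_j$ is orthogonal to the other two parts, and the squared drift part is $O(\eta^2)$. In the drift–diffusion product, we may replace $\mu_t$ by $\mu_t-\mu_{t-2k\Delta}$, because the subtracted term is $\mathcal F_{t_j}$-measurable. By the conditional Cauchy–Schwarz inequality and (A.10), this product contributes $o(\eta)$.

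It remains to compare the diffusion and noise second moments with those of $U_{j,0}$. The differences are linear combinations, with bounded total weight, of the conditional means of $\Sigma_t-\Sigma_{t_j}$ and $\vartheta_{x,t}\vartheta_{y,t'}-\vartheta_{x,t_j}\vartheta_{y,t_j}$, where $t,t'\in[t_j,t_{j+k}]$. By (A.3), they are at most $C\,\mathbb E[G_{t_{j+k}}-G_{t_j}\mid\mathcal F_{t_j}]$. Since $G$ is bounded and continuous,

$$
\|G_{t_{j+k}}-G_{t_j}\|_2^2\le Ck\Delta\,\mathbb E\max_j(G_{t_{j+k}}-G_{t_j})=o(\eta^2).
$$

Together with (A.8), this proves (a).

For (b), by (A.9), Hölder's inequality, and Lemma 1(c), it suffices to compute $\mathbb E[\zeta_{j,0}\otimes\zeta_{j,d}\mid\mathcal F_{t_j}]$. Each entry is the sum of two products of covariances and a fourth cumulant. The products give $K_{t_j}(d/k)+O(1/k)$ by (A.8). Only the noise contributes to the cumulant. It has $k$ coefficients of size $O(k^{-1/2})$ in each window, so the cumulant is $O(1/k)$ by Lemma 1(b).

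For (c), the stochastic integral is $O(\eta)$ in $\|\cdot\|_2$ and bounded in $L_4$. By (A.9) and Lemma 1(c), we may replace $\zeta_j$ by $\zeta_{j,0}$ and condition on $\mathcal F_{t_j}$. Integrating out the noise then replaces $\zeta_{j,0}$ by

$$
\zeta^W=QQ^\top-\mathbb E[QQ^\top\mid\mathcal F_{t_j}],
$$

where $Q$ is the diffusion part of $U_{j,0}$.

Take the Kunita–Watanabe decomposition $dM=H\,d\mathbf W+dM^\perp$. By Itô's formula, $\zeta^W$ is a stochastic integral with respect to $\mathbf W$, so $M^\perp$ contributes zero. Given $\mathcal F_{t_j}$, the variables $Q$ and $\int_{t_j}^{t_{j+2k}}w_tH_{t-2k\Delta}\,d\mathbf W_t$ are jointly centered Gaussian. Their odd moments vanish, so this integral also contributes zero. The remaining integral, with integrand $w_t(H_t-H_{t-2k\Delta})$, contributes $o(\eta)$ by (A.10). ∎

Now put $e_i=n^{-1}\sum_{j=ib}^{ib+n-1}\zeta_j$ and $D_i=\bar\Sigma_i-\Sigma_{s_i}$. By (A.7), $e_i$ is $\mathcal K_{(i+1)b}$-measurable and $\mathbb E_{ib}e_i=0$.

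**Lemma 4.** *With $M$ and $w$ as in Lemma 3,*

(a) $\|e_i\|_{L_6}\le C\varepsilon$ *and* $\mathbb E\max_i|e_i|^6\to0$;

(b) $\|\mathbb E_{ib}[e_i\otimes e_i]-2\varepsilon^2\int_0^1K_{s_i}(s)\,ds\|_1=o(\eta)$;

(c) $\|\mathbb E_{ib}[e_i\otimes e_i\otimes e_i]\|_1=o(\eta)$;

(d) $\|\mathbb E_{ib}[e_i\int_{s_i}^{s_{i+1}}w\,dM]\|_1+\|\mathbb E_{ib}[e_i\otimes D_i]\|_1=o(\eta)$.

**Proof of Lemma 4.** Along each residue class modulo $2k$, the $\zeta_j$ are martingale differences. Burkholder's inequality gives $\|e_i\|_{L_6}\le C(k/n)\sqrt{b/k}\le C\varepsilon$. Since $N\varepsilon^6\le C\varepsilon^8/\eta^2\to0$, (a) follows.

For $j$ in block $i$ and $0\le d<2k$, Lemma 3(b) and (A.4) give

$$
\mathbb E_j[\zeta_j\otimes\zeta_{j+d}]=K_{s_i}(d/k)+z_{j,d},\qquad\|z_{j,d}\|_{3/2}\le C(\sqrt\eta+\sqrt h)\le C\sqrt\eta, \tag{A.11}
$$

where we set $z_{j,d}=0$ for $j\ge Nb$.

In (b), pairs of indices at distance at least $2k$ contribute zero by (A.7). There are $O(nk)$ other pairs, so the terms $z_{j,d}$ contribute $O(\varepsilon^2\sqrt\eta)=o(\eta)$. What remains is the Riemann sum

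$$
\frac1{n^2}\sum_{|d|<2k}(n-|d|)K_{s_i}(d/k)=2\varepsilon^2\int_0^1K_{s_i}(s)\,ds+O(\varepsilon^4+1/b).
$$

In (c), order the indices as $j_1\le j_2\le j_3$. There are three cases.

- If $j_3-j_2\ge2k$, the conditional mean is zero.
- If both gaps are less than $2k$, there are $O(nk^2)$ triples, which contribute $O(\varepsilon^4)$.
- In the remaining $O(n^2k)$ triples, $\zeta_{j_1}$ is $\mathcal K_{j_2}$-measurable. Apply (A.11) to the last two factors. The term $K_{s_i}$ contributes zero because $\mathbb E_{ib}\zeta_{j_1}=0$. By Hölder's inequality, the terms $z_{j_2,j_3-j_2}$ contribute $O(\varepsilon^2\sqrt\eta)$.

Both bounds are $o(\eta)$ by (A.1).

In (d), the part of the integral before $t_j$ is $\mathcal K_j$-measurable, and the part after $t_{j+2k}$ is centered given $\mathcal K_{j+2k}$. Neither contributes when multiplied by $\zeta_j$, so Lemma 3(c) gives the first bound. Next, $D_i=\int_{s_i}^{s_{i+1}}w\,d\Sigma$ with $w_t=(s_{i+1}-t)/h$. Its martingale part is covered by the first bound. Its finite-variation part contributes at most $N^{-1}\mathbb E[G_1\max_i|e_i|]=o(h)$. ∎

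Lemmas 2 and 3(a), (A.4), and (A.5) now give

$$
\hat\Sigma^c_i=c_i+D_i+e_i+\varrho_i,\qquad\hat\Gamma^c_i=\bar\Gamma_i+\varrho'_i,\qquad\|\varrho_i\|_2+\|\varrho'_i\|_2=o(\eta), \tag{A.12}
$$

where $c_i=\Sigma_{s_i}-(\lambda_m-1)\nu\Gamma_{s_i}$. Since $N\eta^2\to0$, Lemma 4(a) shows that $\max_i(|e_i|+|\varrho_i|+|\varrho'_i|)\to0$ in probability.

Hence there are events $\Omega_m$, with probability tending to one, on which the following holds for all $i$. The matrices $\hat\Gamma^c_i$ are uniformly bounded, and $c_i$, $c_i+D_i+e_i$, and $\hat\Sigma^c_i$ lie in a fixed compact convex subset of $\{c:c_{11}\ge\delta^2/2\}$. In particular, the floor $\delta_m$ is inactive in $RIB^c$.

### A.3 Properties of spot volatility: Jump part

**Lemma 5.** $RIB-RIB^c=o_p(\eta)$.

**Proof of Lemma 5.** By (A.7) and Lemma 2, for every $\iota>0$,

$$
\max_j|U_j|=O_p(m^\iota),\qquad\max_j(|\hat{\mathcal E}^c_j|+|\dot{\mathcal E}^c_j|)=O_p(m^{\tau+\iota}).
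$$

Since $\varpi_1<1/2$ and $\varpi_2>\tau$, with probability tending to one no statistic computed from $Y^c$ exceeds its threshold. Let $L<\infty$ be the number of price jumps. The two estimators then differ in at most $L$ blocks. In each of these, at most $Lk$ pre-averaged products and $5Ll$ noise terms are affected.

The affected noise terms change $\hat\Sigma^c_i$ and $\hat\Gamma^c_i$ by $O_p(lm^{\varpi_2}/b)=o_p(1)$. Removing the affected products from $\hat\Sigma^c_i$ changes it by $O_p(\varepsilon^2m^{2\iota})=o_p(1)$ for small $\iota$. Inserting their truncated counterparts adds $O_p(m^{-\varpi_1}/h)$, and this addition is nonnegative in the $(1,1)$ entry. Thus, uniformly over these blocks,

$$
\hat\Sigma_{11,i}\ge\delta^2/2-o_p(1),\qquad\hat\Sigma_{12,i}=O_p(1+m^{-\varpi_1}/h),\qquad\hat\Gamma_i=O_p(1).
$$

Both $f$ and $\mathcal B$ are affine in $c_{12}$, with coefficients that are $O_p(1)$ here. These blocks therefore contribute $O_p(h+m^{-\varpi_1})=o_p(\eta)$ to either estimator. ∎

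### A.4 Proof of Theorem 1

**Proof of Theorem 1.** We first identify the bias and the variance. Let $f'_i,f''_i$ be the derivatives of $f$ at $\Sigma_{s_i}$, and put $\mathcal B_i=\mathcal B(\Sigma_{s_i},\Gamma_{s_i})$. With all processes evaluated at $s_i$ and $\mathbf v=(-\beta,1)^\top$,

$$
f'_ie=\frac{(e\mathbf v)_1}{\sigma^2},\qquad\frac12f''_i(e,e)=-\frac{e_{11}(e\mathbf v)_1}{\sigma^4},\qquad\Sigma\mathbf v=(0,q^2)^\top .
$$

Up to errors that are $o(\eta)$ in $\|\cdot\|_1$, Lemma 4(b) therefore gives

$$
\mathbb E_{ib}\big[\tfrac12f''_i(e_i,e_i)\big]\approx-\frac{4\varepsilon^2}{\sigma^4}\int_0^1V_{11}(V\mathbf v)_1\,ds=\varepsilon^2\mathcal B_i, \tag{A.13}
$$

$$
\mathbb E_{ib}\big[(f'_ie_i)^2\big]\approx\frac{2\varepsilon^2}{\sigma^4}\int_0^1\big\{V_{11}\,\mathbf v^\top V\mathbf v+(V\mathbf v)_1^2\big\}\,ds=\frac{\varepsilon^2}{C_k}\mathcal R_{s_i}^2. \tag{A.14}
$$

Next, we expand the estimator. Put $F_i(c)=f(c)-\varepsilon^2\mathcal B(c,\Gamma_{s_i})$ and, with derivatives taken at $c_i$,

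$$
T_i=F'_ie_i+F''_i(D_i,e_i)+\tfrac12F''_i(e_i,e_i)+\tfrac16F'''_i(e_i,e_i,e_i).
$$

These derivatives are bounded and $\mathcal F_{s_i}$-measurable, and they differ from those of $f$ at $\Sigma_{s_i}$ by $O(\varepsilon^2)$. By (A.12) and Taylor's formula, on $\Omega_m$,

$$
f(\hat\Sigma^c_i)-\varepsilon^2\mathcal B(\hat\Sigma^c_i,\hat\Gamma^c_i)=F_i(c_i)+F'_iD_i+T_i+O\big(|\varrho_i|+|\varrho'_i|+(\omega_i^*)^2+|e_i|^4+\varepsilon^4\big).
$$

Here we used $|D_i|\le\omega^*_i$ and $\omega^*_i(|e_i|^2+\varepsilon^2)\le(\omega_i^*)^2+|e_i|^4+\varepsilon^4$. Since $\beta_t=f(\Sigma_t)$, we have $\bar\beta_i=\beta_{s_i}+f'_iD_i+O((\omega^*_i)^2)$. Since also $\Pi_{s_i}=-\nu f'_i\Gamma_{s_i}$,

$$
F_i(c_i)+F'_iD_i=\bar\beta_i+(\lambda_m-1)\bar\Pi_i-\varepsilon^2\mathcal B_i+O\big((\omega_i^*)^2+\varepsilon^4\big).
$$

All these remainders are $o(\eta)$ in $\|\cdot\|_1$.

The variable $T^\circ_i=T_i-\varepsilon^2\mathcal B_i-f'_ie_i$ is $\mathcal K_{(i+1)b}$-measurable. Lemma 4 and (A.13) give

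$$
\|\mathbb E_{ib}T^\circ_i\|_1=o(\eta),\qquad\|T^\circ_i\|_2\le C\big(\varepsilon^2+\|D_i\|_3\|e_i\|_6\big)\le C(\varepsilon^2+h^{1/3}\varepsilon)=o(\varepsilon).
$$

By orthogonality of martingale differences, $h\sum_iT^\circ_i=o_p(\eta)+o_p(\varepsilon\sqrt h)=o_p(\eta)$. The interval $[s_N,1]$ has length less than $h=o(\eta)$. Together with Lemma 5, this yields

$$
\eta^{-1}\Big\{RIB-I\beta-(\lambda_m-1)\int_0^1\Pi_s\,ds\Big\}=\sum_i\xi_i+o_p(1),\qquad\xi_i=\frac h\eta f'_ie_i. \tag{A.15}
$$

It remains to find the stable limit of this martingale. Let $\Upsilon$ be bounded and $\mathcal F_\infty$-measurable, and put $M_t=\mathbb E[\Upsilon\mid\mathcal F_t]$ and $\Delta_iM=M_{s_{i+1}}-M_{s_i}$. By (A.1), (A.14), and Lemma 4(a) and (d),

$$
\|\xi_i\|_{L_6}\le C\sqrt h,\qquad\sum_i\mathbb E\big|\mathbb E_{ib}\xi_i^2-h\mathcal R^2_{s_i}\big|\to0,\qquad\sum_i\mathbb E\big|\mathbb E_{ib}[\xi_i\Delta_iM]\big|\to0. \tag{A.16}
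$$

Fix $\theta\in\mathbb R$ and define the uniformly bounded variables

$$
\Psi_i=\exp\sum_{i'<i}\Big(\mathrm i\theta\xi_{i'}+\frac{\theta^2}2h\mathcal R^2_{s_{i'}}\Big).
$$

Then $\Psi_{i+1}=\Psi_i(1+\mathrm i\theta\xi_i+y_i)$, where

$$
|y_i|\le C(\xi_i^2+h),\qquad y_i=\frac{\theta^2}2(h\mathcal R^2_{s_i}-\xi_i^2)+O(|\xi_i|^3+h^{3/2}).
$$

Since $\mathbb E_{ib}\xi_i=\mathbb E_{ib}\Delta_iM=0$, telescoping $\mathbb E[M_{s_i}\Psi_i]$ gives

$$
\mathbb E[\Upsilon\Psi_N]-\mathbb E\Upsilon=\sum_i\mathbb E\Big[\Psi_i\big\{M_{s_i}\mathbb E_{ib}y_i+\mathrm i\theta\,\mathbb E_{ib}[\xi_i\Delta_iM]+y_i\Delta_iM\big\}\Big].
$$

The first two terms sum to $o(1)$ by (A.16). The third contributes at most $Ch\sum_i\|\Delta_iM\|_{L_2}\le Ch\sqrt N\to0$. Thus $\mathbb E[\Upsilon\Psi_N]\to\mathbb E\Upsilon$.

Apply this with $\Upsilon\exp(-\frac{\theta^2}2\int_0^1\mathcal R_s^2\,ds)$ in place of $\Upsilon$. Since $\mathcal R^2$ is bounded and càdlàg, $h\sum_i\mathcal R^2_{s_i}\to\int_0^1\mathcal R_s^2\,ds$ boundedly, and so

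$$
\mathbb E\Big[\Upsilon\exp\Big(\mathrm i\theta\sum_i\xi_i\Big)\Big]\longrightarrow\mathbb E\Big[\Upsilon\exp\Big(-\frac{\theta^2}2\int_0^1\mathcal R_s^2\,ds\Big)\Big].
$$

This is $\mathcal F_\infty$-stable convergence of $\sum_i\xi_i$ to $\int_0^1\mathcal R_s\,d\tilde Z_s$, and (A.15) completes the proof. ∎
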